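# The exact cost of an unknown index for simultaneous confidence bands of the single-index link function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a $\sqrt n$-consistent index estimator, the link function of a single-index model can be estimated as if the index were known. No such estimator exists when the link is nearly flat. We find the exact asymptotic width of the narrowest simultaneous confidence band that is valid over a whole Hölder ball of links, for smoothness $\beta\ge1$, Gaussian errors and a smooth design. With $2\le d\le n^{c}$ predictors, $c<1/2$, it equals the width that an oracle knowing the index would obtain from $n/(d-1)$ observations. Uniform oracle efficiency therefore holds for $d=2$ and fails for $d\ge3$. For fixed $d$ we also find the exact width when the link departs from a constant by at least $n^{-\nu}$, which gives a necessary and sufficient condition on $\nu$ for oracle efficiency. One band attains all these widths up to any prescribed factor $1+\epsilon$. It uses the link class and the noise level, but neither $\nu$ nor the design distribution.

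**MSC 2020 subject classifications:** Primary 62G15; secondary 62G08, 62C20.

**Keywords and phrases:** Confidence band, exact minimax constant, link function, oracle efficiency, single-index, weak identification.

## 1. Introduction

The single-index model
$$Y=g(\mathbf X^T\theta)+\varepsilon \tag{1.1}$$
reduces regression on $\mathbf X\in\mathbb R^d$ to a unit vector $\theta$ and a univariate link $g$. Under identification conditions $\theta$ can be estimated at the parametric rate, see [12, 20]. It has long been believed that not knowing $\theta$ then costs nothing in estimating $g$. Gu and Yang [11] turned this belief into a theorem. Substituting any $\sqrt n$-consistent $\hat\theta$ into a kernel estimator changes it uniformly by $O_p(n^{-1/2})$, so the estimator is oracally efficient and the univariate simultaneous confidence band (SCB) remains valid. A pointwise version for several indices is in [7].

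The existence of such a $\hat\theta$, which [11] identifies as the critical assumption, is a restriction on the unknown link. The data are informative about $\theta$ only where $g$ varies, while one purpose of an SCB is to find out whether and where $g$ varies. We therefore ask how wide a band must be if it is to be valid without this assumption, and how much variation of $g$ restores the oracle width.

We answer both questions exactly, for links in a Hölder ball of order $\beta\ge1$, Gaussian errors, and designs whose bivariate projections have smooth densities. Let $w(n)$ be the optimal half-width when $\theta$ is known. Theorem 1 shows that the optimal half-width when $\theta$ is unknown is
$$\{1+o(1)\}\,w\!\left(\frac{n}{d-1}\right),\qquad 2\le d\le n^{c},\quad c<1/2 .$$
For growing $d$ the rate is thus $(d\log n/n)^{\beta/(2\beta+1)}$: the dimension divides the sample size inside the nonparametric rate. For fixed $d$, Theorem 2 describes the whole passage from the divisor $d-1$ to the divisor $1$ as the signal grows. Oracle efficiency returns well before $\theta$ can be estimated at the parametric rate.

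The value $d-1$ is not what a union bound suggests. At bandwidth $h$ there are $h^{-(d-1)}$ distinguishable directions and $h^{-1}$ locations, which points to the divisor $(d-1)+1$. The two exponents in fact combine through their maximum. A link with features at many locations reveals its direction, and a link with features at few locations does not incur the cost of searching over locations. Turning this into an estimator is the main difficulty.

For known index, exact sup-norm constants are due to Korostelev [14] and Donoho [5], and to [1, 8] for random design. For unknown index and fixed $d$, the univariate rate for the regression function was obtained in $L_2$ by [9], and structural adaptation in $L_p$, including the sup-norm, was developed in [10]. The closest work is that of Lepski and Serdyukova [16], who found that for $d=2$ an unknown index costs a logarithmic factor in pointwise estimation of the regression function. Serdyukova [18] gives such lower bounds for several indices. These results concern rates, which for fixed $d$ do not separate the oracle from the statistician in the sup-norm. For $d\asymp n$ and strictly increasing links, [17] obtains logarithmic rates by deconvolution. We know of no earlier exact sup-norm constant for (1.1).

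Several ingredients are borrowed. Hiding a narrow ridge in one of many directions is the device of [16], and we analyse it by the truncated second moment method, see [13]. The optimal kernel is that of [5]. Constraining sums of residuals over many sets follows [4], and counting exceedances is in the spirit of [6].

Section 2 states the results and Section 3 constructs the band. Section 4 splits its error into three parts, each treated in a proposition. The proofs are in the Appendix.

## 2. Main results

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. from (1.1). Fix $\beta\ge1$ and put $j=\lceil\beta\rceil-1$ and $q=2\beta/(2\beta+1)$. Let $\mathcal H(L)$ be the set of functions on $\mathbb R$ with $|g^{(j)}(s)-g^{(j)}(t)|\le L|s-t|^{\beta-j}$. The dimension and the law of $\mathbf X$ may change with $n$, but the constants below may not.

**(A1)** The error is $N(0,\sigma^2)$ and independent of $\mathbf X$.

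**(A2)** There is $\rho\in(0,\infty]$ such that the following holds uniformly over orthonormal pairs $v_1,v_2$. The vector $(\mathbf X^Tv_1,\mathbf X^Tv_2)$ has a density $p$ that vanishes outside the centred disc of radius $\rho$ and satisfies $p(y)\le C(1+|y|)^{-5}$. On each centred disc of smaller radius, $p$ is bounded away from zero and has bounded continuous derivatives up to order $k=\lceil2\beta\rceil$.

**(A3)** The link belongs to $\mathcal G=\{g\in\mathcal H(L):\sup_{|t|<\rho}|g(t)|+\int_{-\rho}^{\rho}|g'|\le B\}$.

**(A4)** The index belongs to $\Theta=\{\vartheta:|\vartheta|=1,\ \vartheta_d\ge c_0\}$, where $0<c_0<1$.

**(A5)** $2\le d\le n^{c_1}$ for some $c_1<1/2$.

For fixed $d$, (A2) holds for any positive $C^k$ density on a closed centred ball. When $\beta=2$ this is the design part of condition (S) in [11]. In any dimension, (A2) holds for centred Gaussian designs with covariance eigenvalues bounded away from $0$ and $\infty$. Assumption (A4) fixes the sign of $\theta$.

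Fix $I=[a_0,b_0]\subset(-\rho,\rho)$ with $a_0<b_0$, and write $\|\cdot\|_I$ for the sup-norm on $I$. Let $f_\vartheta$ be the density of $\mathbf X^T\vartheta$, and let
$$f_*=\min_{\vartheta\in\Theta,\,t\in I}f_\vartheta(t)=f_{\theta^*}(t^*).$$
Define
$$A_\beta=\sup\{g(0):g\in\mathcal H(1),\ \|g\|_{L_2(\mathbb R)}\le1\},\qquad 
w(x)=A_\beta L^{1-q}\left\{\frac{2\sigma^2\log x}{(2\beta+1)f_*\,x}\right\}^{q/2}. \tag{2.1}$$
We measure the departure of $g$ from a constant by the seminorm
$$\operatorname{str}(g)=\sup\Big\{\Big|\int_Jg-\int_{J'}g\Big|:\ J,J'\subset I\text{ intervals of equal length}\Big\},$$
and set $\mathcal G(\kappa)=\{g\in\mathcal G:\operatorname{str}(g)\ge\kappa\}$.

Fix $\alpha\in(0,1/2)$. A band $\hat g\pm\hat w$ is *honest* over $\mathcal G(\kappa)$ if
$$P_{g,\theta}(\|\hat g-g\|_I\le\hat w)\ge1-\alpha\quad\text{for all }g\in\mathcal G(\kappa),\ \theta\in\Theta .$$
Let $W_n(\kappa)$ be the infimum of the nonrandom half-widths of honest bands. Let $W_n^\circ(\kappa)$ be the same infimum when $\hat g$ may use $\theta$. We write $a_n\sim b_n$ for $a_n/b_n\to1$.

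**Theorem 1.** *Under (A1)–(A5),*
$$W_n^\circ(0)\sim w(n),\qquad W_n(0)\sim w\!\left(\frac n{d-1}\right).$$
*In particular, $W_n(0)/W_n^\circ(0)\to(d-1)^{\beta/(2\beta+1)}$ for fixed $d$.*

The lower bound uses only the value of $g$ at one point. Simultaneous coverage therefore costs no more than pointwise coverage at the least favourable location.

**Corollary 1.** *Under (A1)–(A5), the smallest nonrandom half-length of a confidence interval for $g(t^*)$ that is honest over $\mathcal G$ is asymptotic to $W_n(0)$.*

**Theorem 2.** *Assume (A1)–(A4) with $d\ge2$ fixed. Let $\kappa_n\to0$ and $\log(1/\kappa_n)/\log n\to\nu\in[0,\infty]$. Put*
$$\gamma_\nu=1-(2\beta+1)(1/2-\nu)_+,\qquad d_\nu=\max\{1,(d-1)\gamma_\nu\}.$$
*Then $W_n^\circ(\kappa_n)\sim w(n)$ and $W_n(\kappa_n)\sim w(n/d_\nu)$.*

**Corollary 2.** *In the setting of Theorem 2, $W_n(\kappa_n)\sim W_n^\circ(\kappa_n)$ if and only if $d=2$ or*
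$$\nu\le\frac12-\frac{d-2}{(d-1)(2\beta+1)}.$$

The next theorem shows that $\nu$ need not be known and that random widths do not help. In it, $(\kappa_n,d_*)$ is either $(0,d-1)$ in the setting of Theorem 1, or $(\kappa_n,d_\nu)$ in the setting of Theorem 2.

**Theorem 3.** *Assume (A1)–(A5) and let $\epsilon\in(0,1)$.*

*(i) The band of Section 3 satisfies $\inf_{\mathcal G\times\Theta}P_{g,\theta}(\|\hat g-g\|_I\le\hat w)\to1$. If its tuning constant $\eta$ is small enough, then*
$$\sup_{\mathcal G(\kappa_n)\times\Theta}P_{g,\theta}\{\hat w>(1+\epsilon)w(n/d_*)\}\to0 .$$
*The choice of $\eta$ depends only on $\epsilon$, $\beta$ and, in the setting of Theorem 2, on $d$.*

*(ii) Every sequence of bands that are honest over $\mathcal G(\kappa_n)$ satisfies*
$$\liminf_n\sup_{\mathcal G(\kappa_n)\times\Theta}P_{g,\theta}\{\hat w\ge(1-\epsilon)w(n/d_*)\}\ge1-2\alpha .$$

**Remark 1.** Theorem 1 is consistent with [11], where the link is fixed and identifies $\theta$. At every fixed link that is nonconstant on $I$, and for fixed $d$, our band also has half-width at most $(1+\epsilon)w(n)$ with probability tending to one, while remaining valid over all of $\mathcal G$. Corollary 2 shows that $\sqrt n$-consistency is not necessary, since a two-point comparison shows that $\theta$ cannot be estimated over $\mathcal G(n^{-\nu})$, $0<\nu<1/2$, faster than $n^{\nu-1/2}$. For $\beta=2$ and $d=4$, the dimension of the data example in [11], the ratio in Theorem 1 is $3^{2/5}\approx1.55$ and the threshold is $\nu=11/30$.

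**Remark 2.** The lower bounds apply to every error model containing (A1), including the heteroscedastic one of [11]. The upper bounds are proved only under (A1), with $\beta,L,B,\rho,c_0,\sigma$ known. The band involves exhaustive searches and very slowly diverging sequences. It establishes what is attainable, and we make no claim about its computational cost or its behaviour in small samples.

## 3. Implementation

Fix $\eta\in(0,1/4)$ and put
$$\ell=\log(n/d),\quad m=\log\ell,\quad h=(d\ell/n)^{1/(2\beta+1)},\quad\psi=h^\beta,\quad\xi=\eta\sqrt{d\ell}.$$
Thus $d\ell/n=\psi^2h$ and $\log(1/h)\sim\ell/(2\beta+1)$. Split the sample into batches $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of sizes $n_1=n_3=\lfloor\eta n\rfloor$ and $n_2=n-2n_1$. Let $N_r(R)$ count the design points of batch $r$ in a set $R$. A *cell* is an intersection of at most three slabs $\{\mathbf x:\mathbf x^Tv\in J\}$, where $J$ is any interval.

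The supremum $A_\beta$ is attained at an even, compactly supported $\varphi$ with $\|\varphi\|_2=1$, see [5, 15]. Put $K=qA_\beta\varphi$. Let $\Omega$ be a smooth radial function on $\mathbb R^2$, supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,j+1$. Put $Q(s)=\int\Omega(s,z)\,dz$. We write $K_H=H^{-1}K(\cdot/H)$, likewise $Q_H$, and $g_H=Q_H*g$.

**Step 1: candidate directions.** Let $\mathcal F$ be the set of pairs $(\bar g,\bar\theta)\in\mathcal G\times\Theta$ such that, for all cells $R$,
$$\Big|\sum_{i\in\mathcal B_1}\{Y_i-\bar g(\mathbf X_i^T\bar\theta)\}1_R(\mathbf X_i)\Big|\le6\sigma\sqrt{d\ell N_1(R)} . \tag{3.1}$$
Let $\mathcal N$ be a maximal $(h/\ell)$-separated set of directions occurring in $\mathcal F$. For $\vartheta\in\mathcal N$ choose $g^\vartheta$ with $(g^\vartheta,\vartheta)\in\mathcal F$. Let $\mathcal T$ consist of the points of $(h/\ell)\mathbb Z$ within $2m^3h$ of $I$. Let $[t]$ be the point of $\mathcal T$ nearest to $t$, and let $\mathcal T_0=\{[t]:t\in I\}$. Put
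$$\hat f_\vartheta(t)=\frac{N_1\{|\mathbf x^T\vartheta-t|\le h\}}{2n_1h},\qquad\hat f_*=\min_{\mathcal N\times\mathcal T}\hat f_\vartheta(t),$$
$$\lambda_0=\sqrt{2\log\max(|\mathcal N|,|\mathcal T|)},\qquad\lambda=\lambda_0+2\xi .$$
The bandwidth $\hat h$ and the half-width $\hat w$ are defined by
$$L\hat h^{\beta+1/2}=\frac{\sigma(\lambda_0+4\xi)}{(n_2\hat f_*)^{1/2}},\qquad\hat w=A_\beta L\hat h^\beta . \tag{3.2}$$
If $\mathcal F$ is empty or $\hat f_*=0$, report the band $0\pm B$.

**Step 2: the array.** The *detail* of a link $\bar g$ is $\Delta\bar g=K_{\hat h}*\bar g-\bar g_{mh}$. For each row $\vartheta\in\mathcal N$ and column $t\in\mathcal T$, compute
$$U(\vartheta,t)=\Delta g^\vartheta(t)+\frac1{n_2\hat f_\vartheta(t)}\sum_{i\in\mathcal B_2}K_{\hat h}(\mathbf X_i^T\vartheta-t)\{Y_i-g^\vartheta(\mathbf X_i^T\vartheta)\},$$
$$v(\vartheta,t)=\frac{\sigma}{n_2\hat f_\vartheta(t)}\Big\{\sum_{i\in\mathcal B_2}K_{\hat h}^2(\mathbf X_i^T\vartheta-t)\Big\}^{1/2},\qquad v_*=\max_{\mathcal N\times\mathcal T}v(\vartheta,t).$$
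An entry is an *exceedance* if $|U(\vartheta,t)|>\lambda v(\vartheta,t)$.

**Step 3: local fits.** For an entry $(\vartheta,t)$ let $S=\{|\mathbf x^T\vartheta-t|\le h\sqrt\ell\}$. A *local fit* at $(\vartheta,t)$ is a pair $(\bar g,\bar\theta)\in\mathcal F$ with $|\bar\theta-\vartheta|\le2m^2h$ such that, for all cells $R$,
$$\Big|\sum_{i\in\mathcal B_3}\{Y_i-\bar g(\mathbf X_i^T\bar\theta)\}1_{R\cap S}(\mathbf X_i)\Big|\le\sigma m\sqrt{dN_3(S)} . \tag{3.3}$$
If there is none, use $(g^\vartheta,\vartheta)$ in its place.

**Step 4: the estimated detail.** There are two branches.

(a) Suppose some row has at least $\ell^2$ exceedances. Take a local fit $(\bar g,\bar\theta)$ at the first exceedance of the first such row. Let $\hat\theta\in\mathcal N$ be nearest to $\bar\theta$, and put $\hat\Delta(t)=U(\hat\theta,t)$.

(b) Otherwise treat each $t\in\mathcal T_0$ separately. Let $u(t)=\max_\vartheta|U(\vartheta,t)|$, and take a local fit $(\bar g,\bar\theta)$ at the first maximizing entry. Let $\hat\Delta(t)$ be $\Delta\bar g(t)$ truncated to the interval with endpoints $\pm\{u(t)-\lambda v_*\}_+$.

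With $\vartheta_1$ any element of $\mathcal N$, the band is
$$\hat g(t)\pm\hat w,\qquad\hat g(t)=g^{\vartheta_1}_{mh}(t)+\hat\Delta([t]). \tag{3.4}$$
For measurability, the searches may be confined to a fixed countable dense subset of $\mathcal G\times\Theta$. This does not affect the proofs, because the true pair will satisfy every nonvacuous constraint strictly.

## 4. Decomposition

The error of (3.4) is the sum of a coarse error, a bias and a detail error:
$$\hat g(t)-g(t)=\{g^{\vartheta_1}_{mh}(t)-g_{mh}(t)\}+\{g_{mh}(t)+\Delta g([t])-g(t)\}+\{\hat\Delta([t])-\Delta g([t])\}. \tag{4.1}$$
Under (A1)–(A5), each proposition below holds with probability tending to one, uniformly over $\mathcal G\times\Theta$. The $o(\cdot)$ terms are deterministic and uniform.

**Proposition 1.** *We have $(g,\theta)\in\mathcal F$, $\hat h\asymp h$, and $\hat f_\vartheta(t)=f_\vartheta(t)+o(1)$ on $\mathcal N\times\mathcal T$. For all $\vartheta\in\mathcal N$,*
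$$\|g^\vartheta_{mh}-g_{mh}\|_I=o(\psi),\qquad\operatorname{str}(g)\,|\vartheta-\theta|\le C\sqrt{d\ell/n}.$$

**Proposition 2.** $\sup_{t\in I}|g_{mh}(t)+\Delta g([t])-g(t)|\le(1-q)\hat w+o(\psi)$.

**Proposition 3.** *We have $(\lambda_0+4\xi)v_*=\{1+o(1)\}q\hat w$ and*
$$\max_{t\in\mathcal T_0}|\hat\Delta(t)-\Delta g(t)|\le(\lambda_0+3\xi)v_*+o(\psi).$$

**Remark 3.** The three bounds add up to $\hat w-\xi v_*+o(\psi)$. Since $\xi v_*\asymp\psi$, they imply the coverage statement of Theorem 3(i).

## Appendix

Constants $c,C>0$ may depend on $\eta$, $I$ and the constants in (A1)–(A5), but not on $n,d,g,\theta$. Inequalities are asserted for large $n$. We write $P(R)=P(\mathbf X\in R)$, and $\bar\Phi$ for the standard normal upper tail.

We first record standard bounds for the class $\mathcal R$ of intersections of at most seven half-spaces, which has VC dimension $O(d)$. Part (a) is the relative deviation inequality [2, Theorem 5.1] with Sauer's lemma. Part (b) combines the entropy bound with envelope $1_S$ [19, Sections 2.6 and 2.14] with the concentration inequalities of Talagrand and for Gaussian suprema [3].

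**Lemma 1.** *Let $P_r$ be the empirical law of the design in batch $r$.*

*(a) With probability tending to one, $|P_r(R)-P(R)|\le C\{\sqrt{P(R)d\ell/n}+d\ell/n\}$ for all $R\in\mathcal R$.*

*(b) For a fixed set $S$ with $nP(S)\ge1$ and for $x\ge1$, each of the following has probability at least $1-e^{-x}$:*
$$\sup_{R\in\mathcal R}|(P_r-P)(R\cap S)|\le Cx\sqrt{dP(S)/n},$$
$$\sup_{R\in\mathcal R}\Big|\sum_{i\in\mathcal B_r}\varepsilon_i1_{R\cap S}(\mathbf X_i)\Big|\le\sigma(C\sqrt d+\sqrt{2x})\sqrt{N_r(S)}.$$

We also use three elementary facts.

First, by (A2) the densities $f_\vartheta$ are uniformly bounded. For $t$ in a compact subset of $(-\rho,\rho)$ they are bounded below and equicontinuous in $(\vartheta,t)$. Indeed, two nearby values are integrals of one bivariate density along nearby lines, and the parts of these lines outside a suitable compact disc contribute uniformly little.

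Second, deleting the last coordinate maps $\Theta$ onto a ball of $\mathbb R^{d-1}$, with bi-Lipschitz constants depending only on $c_0$. By volume comparison, for $\vartheta\in\Theta$ and $r\le2$, a maximal $u$-separated subset $\mathcal M$ of $\{\vartheta'\in\Theta:|\vartheta'-\vartheta|\le r\}$ satisfies
$$(cr/u)^{d-1}\le|\mathcal M|\le(C+Cr/u)^{d-1}. \tag{A.1}$$
The angle $\omega$ between two points of $\Theta$ at distance $\delta$ satisfies $c_0\delta\le\sin\omega\le\delta$.

Third, Taylor's formula gives, for $g\in\mathcal H(L)$,
$$\|g-g_H\|_\infty\le CH^\beta,\qquad\|(g-g_H)'\|_\infty\le CH^{\beta-1}. \tag{A.2}$$

### A.1. Proof of Proposition 1

The following deterministic lemma converts agreement of two ridge functions on thin cells into agreement of their links.

**Lemma 2.** *Fix $0<\rho_1<\rho_2<\rho$. Let $(g,\theta),(\bar g,\bar\theta)\in\mathcal G\times\Theta$, $\delta=|\theta-\bar\theta|$ and $D(\mathbf x)=g(\mathbf x^T\theta)-\bar g(\mathbf x^T\bar\theta)$. Let $J\subset[-\rho_2,\rho_2]$ be an interval and $H\le c$. Suppose that $|E(D1_R)|\le\zeta H$ for every cell*
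$$R=\{\mathbf x^Tv_1\in J_1,\ \mathbf x^Tv_2\in J_2\}$$
*with $v_1\in\{\theta,\bar\theta\}$, $v_2\perp v_1$ and $J_1\subset[t-H,t+H]$ for some $t\in J$. Then the following hold, with $c,C$ depending on $\rho_1,\rho_2$.*

*(i) If $\delta>0$, then $|g_H(t)-g_H(t')|\le C\zeta(1+|t-t'|/\delta)$ for $t,t'\in J$, and likewise for $\bar g_H$.*

*(ii) $|g_H(t)-\bar g_H(t)|\le C\zeta$ whenever $|t|\le\rho_1$ and $J$ contains all points of $[-\rho_2,\rho_2]$ within $\rho_2\delta$ of $t$.*

*Without the hypothesis on $\zeta$, one has $\delta\operatorname{str}(g)\le C\sup_R|E(D1_R)|$, the supremum being over all cells.*

*Proof.* Work in a plane containing $\theta$ and $\bar\theta$, with coordinates $s=\mathbf x^T\theta$ and $z$, and design density $p$. Choose $c$ with $\rho_1+c\le\rho_2$ and $\rho_2+4c<\rho$. For $t\in J$ and $|z_0|\le c$, let $\Gamma$ be the segment $\{t\}\times[z_0,z_0+c]$. Let $\chi$ be the average of $H^{-2}\Omega((\cdot-y)/H)$ over $y\in\Gamma$.

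The $L_1$ norms of $\chi$ and $\partial_z\chi$ are $O(1)$, and those of $\partial_s\chi$ and $\partial_s\partial_z\chi$ are $O(1/H)$. By (A2), $\|\partial_s\partial_z(\chi/p)\|_1\le C/H$. Integrating this mixed derivative expresses $\chi/p$ as a signed mixture, of total mass at most $C/H$, of indicators of rectangles covered by the hypothesis. Since $\Omega$ is radial,
$$\Big|g_H(t)-\frac1c\int_\Gamma\bar g_H(y^T\bar\theta)\,dy\Big|=|E(D\chi/p)|\le C\zeta. \tag{A.3}$$

Start with $z_0=0$ and translate $\Gamma$ perpendicularly to $\bar\theta$ by a distance at most $c$. The integral in (A.3) does not change, while $t$ moves by any amount up to $c\sin\omega\ge cc_0\delta$. Chaining such moves proves (i) for $g$, and symmetry proves it for $\bar g$.

For (ii) take $z_0=0$. On $\Gamma$ we have $|y^T\bar\theta|\le\rho_2$ and $|y^T\bar\theta-t|\le\rho_2\delta$. Apply (i) to the integrand in (A.3).

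For the last assertion let $\chi$ be the indicator of $J_1\times[z_0,z_0+c]$, with $J_1\subset I$ and $c$ small. Since $1/p$ is $C^2$ there, $\chi/p$ is a signed mixture of indicators of rectangles with bounded total mass. The same translation shows that moving $J_1$ within $I$ by at most $cc_0\delta$ changes $\int_{J_1}g$ by at most $C\sup_R|E(D1_R)|$. At most $C/\delta$ moves connect any two subintervals of $I$ of equal length. ∎

By Sauer's lemma, half-spaces cut out at most $e^{2d\ell}$ subsets of the design, so cells cut out at most $e^{12d\ell}$. The true pair therefore satisfies (3.1) with probability at least $1-e^{-6d\ell}$.

By (A3), each ridge function is, on the support of $\mathbf X$, a signed mixture of a constant and indicators of half-spaces, with total mass at most $B$. Subtract the two instances of (3.1) and apply Lemma 1(a). With probability tending to one,
$$|E(D1_R)|\le C\{\psi\sqrt{hP(R)}+\psi^2h\}\quad\text{for all cells }R\text{ and all }(\bar g,\bar\theta)\in\mathcal F. \tag{A.4}$$
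Call this event, together with the two used to derive it, $\mathcal E$. It depends only on the first batch, and we work on it from now on.

For $h\le H\le c$, (A.4) verifies the hypothesis of Lemma 2 with $J=[-\rho_2,\rho_2]$ and $\zeta=C\psi\sqrt{h/H}$. Fix $\rho_1<\rho$ and $C_1$. For every pair in $\mathcal F$, and $|t|,|t'|\le\rho_1$ with $|t-t'|\le C_1\delta$, we obtain
$$|g_H(t)-\bar g_H(t)|+|g_H(t)-g_H(t')|\le C\psi\sqrt{h/H}. \tag{A.5}$$
Taking $H=h$ and using (A.2) gives
$$|g(t)-\bar g(t)|+|g(t)-g(t')|\le C\psi. \tag{A.6}$$
Taking $H=Mh$ gives $|g(t)-g(t')|\le C\psi(M^{-1/2}+M^{\beta-1}|t-t'|/h)$ for each fixed $M\ge1$. Hence
$$g(t)-g(t')=o(\psi)\quad\text{if in addition }|t-t'|=o(h). \tag{A.7}$$

The coarse error is bounded by (A.5) with $H=mh$. The bound on $|\vartheta-\theta|$ follows from (A.4) and the last assertion of Lemma 2. Lemma 1(a) and equicontinuity give the consistency of $\hat f_\vartheta$. Finally (A.1) gives $\lambda_0^2\le Cd\ell$, so $\hat h\asymp h$ by (3.2). ∎

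### A.2. Proof of Proposition 2

We recall the argument of [5]. By scaling, $f(0)\le A_\beta\|f\|_2^q$ for $f\in\mathcal H(1)\cap L_2$. Apply this to $(1-u)\varphi+uf$ and differentiate at $u=0$, then replace $f$ by $-f$. The result is
$$\Big|f(0)-\int Kf\Big|\le(1-q)A_\beta. \tag{A.8}$$

This extends to all $f\in\mathcal H(1)$. To see it, hold $f^{(j)}$ constant on each side of an interval containing the support of $K$, and multiply the resulting function by a smooth cutoff at scale $M$. The product is in $L_2\cap\mathcal H(1+O(M^{j-\beta}))$. Now let $M\to\infty$.

In particular $K$ reproduces polynomials of degree $j$, so (A.2) also holds with $K_H*g$ in place of $g_H$. Rescaling (A.8) gives $\|g-K_{\hat h}*g\|_\infty\le(1-q)\hat w$. By (A.2), both $g-g_{mh}$ and $\Delta g$ vary by at most $Cm^{\beta-1}\psi/\ell=o(\psi)$ over one grid step. The proposition follows. ∎

### A.3. Proof of Proposition 3

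Condition on the first batch and on the design of the second. Then
$$U(\vartheta,t)=\mu(\vartheta,t)+v(\vartheta,t)Z(\vartheta,t),$$
where each $Z(\vartheta,t)$ is standard normal. Entries of one row that are pairwise more than $C\ell$ grid steps apart use disjoint observations, and so are independent. Call a row *close* if $|\vartheta-\theta|\le m^2h$, and *far* otherwise.

**Lemma 3.** *With probability tending to one, uniformly on $\mathcal N\times\mathcal T$,*
$$v(\vartheta,t)^2=\{1+o(1)\}\,\sigma^2\|K\|_2^2/\{n_2\hat h\hat f_\vartheta(t)\},$$
*and the following hold.*

*(a) If $|\vartheta-\theta|\le2h/m$, then $\mu(\vartheta,t)=\Delta g(t)+o(\psi)$.*

*(b) If $\vartheta$ is close, then $|\mu(\vartheta,t)|\le\sup_{|t'-t|\le m^3h}|\Delta g(t')|+o(\psi)$.*

*(c) If $\vartheta$ is far, then $\mu(\vartheta,t)=o(\psi)$.*

*Proof.* There are at most $e^{Cd\ell}$ entries, and $d\ell/(nh)=\psi^2\to0$. Bernstein's inequality gives the variance formula.

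Fix an entry, and let $D$ and $\delta$ refer to the pair $(g^\vartheta,\vartheta)$. Use plane coordinates $s=\mathbf x^T\vartheta$ and $z$, so that $\mathbf x^T\theta=s\cos\omega+z\sin\omega$. Fix a small $\tau>0$. Put $z_t=(\rho^2-t^2)^{1/2}-\tau$ if $\rho<\infty$, and $z_t=1/\tau$ otherwise. Split the strip supporting $K_{\hat h}(s-t)$ into its inner part $|z|\le z_t$ and its outer part.

The inner part lies in a disc of radius $\rho_1(\tau)<\rho$, where $|D|\le C_\tau\psi$ by (A.6). The outer part has probability at most $C\tau h$. In this proof, constants without a subscript do not depend on $\tau$.

Since $|D|\le2B$ and $\tau$ is arbitrary, $E\{D^2K_{\hat h}^2(s-t)\}=o(1/h)$. By Bernstein's inequality, the empirical mean of $DK_{\hat h}(s-t)$ is within $o(\psi)$ of its expectation, simultaneously for all entries.

The function $K_{\hat h}$ is a signed mixture of indicators of intervals of length $O(h)$, with total mass $O(1/h)$. By (A.4), the expectation above is $O(\psi)$, and the outer part contributes at most $C\sqrt\tau\psi+o(\psi)$. We may therefore replace $\hat f_\vartheta$ by $f_\vartheta$, and $p(s,z)$ by $p(t,z)$ on the inner part, at a cost $o(\psi)$.

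Let $\pi(dz)=p(t,z)\,dz/f_\vartheta(t)$. In the resulting expression for $\mu$, the coefficient of $K_{\hat h}*g^\vartheta(t)$ is $\pi(|z|>z_t)\le C\tau$. Replacing $g^\vartheta$ by $g$ through (A.5) and (A.6), we obtain
$$\mu(\vartheta,t)=\Delta g(t)+\int_{|z|\le z_t}\!\int K_{\hat h}(s-t)\{g(s\cos\omega+z\sin\omega)-g(s)\}\,ds\,\pi(dz)+r, \tag{A.9}$$
where $|r|\le C\sqrt\tau\psi+o(\psi)$. In each case below we let $n\to\infty$ and then $\tau\to0$.

In case (a), the expression in braces is $o(\psi)$ by (A.7).

In case (b), $s\cos\omega-s=O(\delta^2)$ is both $O(\delta)$ and $o(h)$, so (A.7) lets us replace $s\cos\omega$ by $s$. By (A.5) with $H=mh$, the integral over $s$ is then
$$\Delta g(t+z\sin\omega)-\Delta g(t)+o(\psi).$$
Up to the remainders, (A.9) is thus a convex combination of values of $\Delta g$ within $m^3h$ of $t$.

In case (c), (A.6) shows that $g$ varies by $O(\psi)$ over distances $O(mh)$. In particular $|\Delta g(t)|\le C\psi$. With $H=mh$ we have
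$$\int_{t_1}^{t_2}(g-g_H)=\int Q(u)\Big\{\int_{t_2-Hu}^{t_2}g-\int_{t_1-Hu}^{t_1}g\Big\}du .$$
Because $\int uQ(u)\,du=0$, we may subtract $g(t_2)$ and $g(t_1)$ from the respective integrands. The display is therefore at most $C_\tau\psi mh$ in absolute value for $|t_1|,|t_2|\le\rho_1$. Integration by parts in $z$ now allows us to replace $g(s\cos\omega+z\sin\omega)$ in (A.9) by $g_{mh}(s\cos\omega+z\sin\omega)$, at a cost $C_\tau\psi mh/\delta=o(\psi)$. The latter value equals $g_{mh}(t)+o(\psi)$ by (A.5). Hence
$$\mu(\vartheta,t)=\pi(|z|>z_t)\,\Delta g(t)+r+o(\psi),$$
which proves (c). ∎

**Lemma 4.** *Fix an entry $(\vartheta,t)$ in a close row, and let $J_t=[t-2m^3h,t+2m^3h]$. Given the first two batches, with probability at least $1-2\ell^{-6}$ a local fit exists and every local fit $(\bar g,\bar\theta)$ has the following properties.*

*(a) $\Delta\bar g(t)=\Delta g(t)+o(\psi)$.*

*(b) If $|\bar\theta-\theta|\ge h/m$, then the oscillation of $g$ on $J_t$ is $o(\psi)$.*

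*Proof.* Apply Lemma 1(b) with $x=6m$ and $P(S)\asymp h\sqrt\ell$. The true pair satisfies (3.3). As in the derivation of (A.4), every local fit satisfies
$$|E(D1_{R\cap S})|\le Cm\sqrt{dP(S)/n}\le Cm\psi h\ell^{-1/4}.$$

Take $H=h/m$ and $J=[t-3m^3h,t+3m^3h]$, and let $R$ be a cell of the form in Lemma 2. Its direction $v_1$ is within $2m^2h$ of $\vartheta$. In a plane containing $v_1$ and $\vartheta$, the coordinate perpendicular to $v_1$ exceeds $c\sqrt\ell/m^2$ in absolute value on $R\setminus S$. By (A2), $P(R\setminus S)\le Chm^2\ell^{-1/2}$.

The set $R\setminus S$ is a disjoint union of two cells, and the local fit belongs to $\mathcal F$. Thus (A.4) gives $|E(D1_{R\setminus S})|\le Cm\psi h\ell^{-1/4}$, and Lemma 2 applies with $\zeta=Cm^2\psi\ell^{-1/4}$.

By (A.2), smoothing at scale $h/m$ changes a link by $o(\psi)$. Since $|\bar\theta-\theta|\le3m^2h$, Lemma 2(ii) gives $\sup_{J_t}|\bar g-g|=o(\psi)$, which implies (a). Under the condition of (b), Lemma 2(i) bounds the oscillation by $Cm^4\zeta+o(\psi)=o(\psi)$. ∎

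The identity $(\lambda_0+4\xi)v_*=\{1+o(1)\}q\hat w$ follows from Lemma 3, (3.2) and $\|K\|_2=qA_\beta$. Also $\xi v(\vartheta,t)\asymp\psi$ uniformly. It remains to bound the detail error in each branch.

*Branch (a).* By (A.1), the number of close rows is $e^{O(dm)}=e^{o(\xi^2)}$. Hence, with probability tending to one,
$$|Z(\vartheta,t)|\le\lambda_0+\xi\quad\text{for all entries of all close rows.} \tag{A.10}$$
By Lemma 3(c), an exceedance in a far row requires $|Z|>\lambda_0+\xi$. Among any $\ell^2$ entries of a row there are $\lceil c\ell\rceil$ independent ones. The probability that some far row has $\ell^2$ exceedances is therefore at most
$$|\mathcal N|\big\{|\mathcal T|e^{-(\lambda_0+\xi)^2/2}\big\}^{c\ell}\le\exp(Cd\ell-c\ell\xi^2/2)\to0 .$$

If branch (a) is taken, we may thus assume that the selected entry $(\vartheta,t)$ is in a close row. By (A.10), $|\mu(\vartheta,t)|\ge\xi v(\vartheta,t)\ge c\psi$. By Lemma 3(b), $|\Delta g|\ge c\psi/2$ somewhere within $m^3h$ of $t$. The kernel defining $\Delta$ has integral zero, bounded $L_1$ norm and support in $[-mh,mh]$. Consequently the oscillation of $g$ on $J_t$ is at least a constant multiple of $\psi$.

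Lemma 4(b) now gives $|\bar\theta-\theta|<h/m$, so $|\hat\theta-\theta|\le2h/m$. By Lemma 3(a) and (A.10), the detail error is at most $(\lambda_0+\xi)v_*+o(\psi)$.

*Branch (b).* Let $\vartheta_0\in\mathcal N$ be within $h/\ell$ of $\theta$, and let $\bar N$ be the conditional mean of the number of exceedances in that row. The conditional variance is at most $C\ell\bar N$. If $\bar N\ge2\ell^2$, Chebyshev's inequality shows that branch (b) has conditional probability $O(1/\ell)$. Assume therefore that $\bar N<2\ell^2$.

For $t\in\mathcal T_0$ define
$$y(t)=\max_{t'\in\mathcal T,\ |t'-t|\le m^3h}|\mu(\vartheta_0,t')|/v_*,\qquad a(t)=\{\lambda-y(t)\}_+ .$$
By Lemma 3(a),(b) and the grid bound in Section A.2,
$$|\Delta g(t)|\le v_*y(t)+o(\psi),\qquad|\mu(\vartheta,t)|\le v_*y(t)+o(\psi)\quad\text{for close }\vartheta. \tag{A.11}$$
The entry attaining $y(t)$ is an exceedance with probability at least $\bar\Phi(a(t))$. Each entry serves at most $2m^3\ell+1$ columns, so
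$$\sum_{t\in\mathcal T_0}\bar\Phi(a(t))\le(2m^3\ell+1)\bar N\le\ell^4. \tag{A.12}$$

Recall that $\bar\Phi(a+b)\le\bar\Phi(a)e^{-b^2/2}$ for $a,b\ge0$. By (A.12) and a union bound, for all $t\in\mathcal T_0$,
$$\max_{\vartheta\in\mathcal N}|Z(\vartheta,t)|\le a(t)+\lambda_0+\xi,\qquad\max_{\vartheta\text{ close}}|Z(\vartheta,t)|\le a(t)+\xi, \tag{A.13}$$
except with probability at most $4\ell^4\exp\{-\xi^2/2+o(\xi^2)\}\to0$.

Suppose first that $a(t)>0$, so that $y(t)+a(t)=\lambda$. By Lemma 3(c), (A.11) and (A.13),
$$u(t)\le v_*\max\{\lambda+a(t)-\xi,\ \lambda+\xi\}+o(\psi).$$
Whatever the local fit, truncation gives $|\hat\Delta(t)|\le\{a(t)+\xi\}v_*+o(\psi)$. Together with (A.11), this yields
$$|\hat\Delta(t)-\Delta g(t)|\le(\lambda+\xi)v_*+o(\psi). \tag{A.14}$$

Suppose next that $a(t)=0$. By (A.12) there are at most $2\ell^4$ such columns. In them, (A.13) gives $|U|<\lambda v_*$ in every far row. Hence, whenever $u(t)>\lambda v_*$, the maximizing row is close. Lemma 4(a) holds at all these entries simultaneously, with probability $1-O(\ell^{-2})$. Whether or not $u(t)>\lambda v_*$, it follows that
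$$|\hat\Delta(t)-\Delta g(t)|\le\big[|\Delta g(t)|-\{u(t)-\lambda v_*\}_+\big]_++o(\psi).$$
Row $\vartheta_0$ and (A.13) give $u(t)\ge|\Delta g(t)|-\xi v_*-o(\psi)$, so (A.14) holds again. Since $\lambda+\xi=\lambda_0+3\xi$, the proposition is proved. ∎

### A.4. Proof of the upper bounds

Coverage follows from Remark 3. We have $\log|\mathcal T|\sim\ell/(2\beta+1)$, and (A.1) gives
$$\log|\mathcal N|\le\{1+o(1)\}(d-1)\ell/(2\beta+1).$$
In the setting of Theorem 2, Proposition 1 places $\mathcal N$ within $C\sqrt{\ell/n}/\kappa_n$ of $\theta$. Then (A.1) gives
$$\log|\mathcal N|\le\{(d-1)(\gamma_\nu)_++o(1)\}\ell/(2\beta+1).$$
In both settings $\lambda_0^2\le\{2+o(1)\}d_*\ell/(2\beta+1)$ and $\ell\sim\log(n/d_*)$. Since $\hat f_*\ge f_*-o(1)$, (3.2) yields
$$\frac{\hat w}{w(n/d_*)}\le\left\{\frac{1+4\eta\sqrt{(\beta+1/2)\,d/d_*}}{\sqrt{1-2\eta}}\right\}^q+o(1).$$
As $d/(d-1)\le2$, this proves Theorem 3(i). Replacing $\hat w$ by $(1+\epsilon)w(n/d_*)$ gives the upper bounds on $W_n$.

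The oracle can retain only $\mathbf X^T\theta$ and one orthogonal coordinate, and run the procedure in dimension two with $\Theta$ replaced by the known direction. The proofs are unchanged, and now $|\mathcal N|=1$. Thus $W_n^\circ(0)\le\{1+o(1)\}w(n)$. ∎

### A.5. Proof of the lower bounds

Choose a compactly supported $\varphi_0\in\mathcal H(L_0)$, with $L_0<1$, such that
$$\|\varphi_0\|_2<1,\qquad\varphi_0(0)>(1-\epsilon)A_\beta,\qquad\int t^i\varphi_0(t)\,dt=0\quad(0\le i<k).$$
To construct it, take smooth compactly supported $\chi_i$ with $\int t^{i'}\chi_i=1\{i=i'\}$ for $0\le i,i'<k$. Subtract $\sum_i(\int t^i\varphi)M^{-i-1}\chi_i(\cdot/M)$ from $\varphi$. As $M\to\infty$ this correction vanishes in the sup-norm, the $L_2$ norm and the Hölder seminorm. Then multiply by a constant slightly below one.

Given $\Lambda>0$, define $b$ and the bump $\phi_t$ by
$$nf_*L^2b^{2\beta+1}=2\sigma^2\Lambda,\qquad\phi_t=Lb^\beta\varphi_0\{(\cdot-t)/b\}. \tag{A.15}$$

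In the setting of Theorem 1 put $g_n=0$. In that of Theorem 2 we may assume $\kappa_n\ge n^{-1/2}$, because increasing $\kappa_n$ to this value shrinks the class and leaves $d_\nu$ unchanged. There put $g_n=2\kappa_ng_0$, where $g_0$ is smooth and compactly supported with $\operatorname{str}(g_0)=1$. Since bumps integrate to zero, any signed sum of disjoint bumps has $\operatorname{str}=O(b^{\beta+1})$, which is $o(n^{-1/2})$ for fixed $d$. The perturbations below have Hölder constant at most $L_0L$ and total variation $o(1)$. The perturbed links therefore belong to $\mathcal G(\kappa_n)$.

**Many locations, one direction.** This is the argument of [14]. Take $\theta=\theta^*$ and $\Lambda=\log n/(2\beta+1)$, so that the bump height exceeds $(1-\epsilon)w(n)$. Place points $t_1,\dots,t_N$ at spacing $Cb$ in $I\cap[t^*-1/\log n,\,t^*+1/\log n]$. Then $\log N\sim\Lambda$. For large $C$ the bumps are disjoint, and their signed sums lie in $\mathcal H(L_0L)$ and have total variation $O(1/\log n)$.

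Give the signs in $g_n+\sum_r\pm\phi_{t_r}$ independent symmetric priors. Conditionally on the design, sufficient statistics for the signs are independent $N(\pm e_r,1)$ variables, where by Bernstein's inequality
$$e_r^2=\sigma^{-2}\sum_i\phi_{t_r}^2(\mathbf X_i^T\theta^*)=\{2\|\varphi_0\|_2^2+o_p(1)\}\Lambda$$
uniformly in $r$. The conditional probability of recovering all signs is at most $\prod_r\{1-\bar\Phi(e_r)\}=o_p(1)$.

A band that covers the link and has half-width below the bump height recovers all signs. Hence an honest band has $\hat w\ge(1-\epsilon)w(n)$ with average probability at least $1-\alpha-o(1)$, even if $\theta$ is known. This proves the lower bounds on $W_n^\circ$, and Theorem 3(ii) when $d_*=1$.

**One location, many directions.** Consider the setting of Theorem 1 with any $d\ge2$, or that of Theorem 2 with $d_\nu>1$. Put $r_n=1/\ell$ in the first case and $r_n=1/(\ell\kappa_n\sqrt n)$ in the second. Take $\Lambda=d_*\ell/(2\beta+1)$ and $\phi=\phi_{t^*}$. Then $b\asymp h$ and $\phi(t^*)>(1-\epsilon)w(n/d_*)$.

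Let $\mathcal M$ be a maximal $\ell^3h$-separated set of directions in $\Theta$ within $r_n$ of $\theta^*$. By (A.1), $\log|\mathcal M|\ge\{1-o(1)\}\Lambda$. Let $P_0$ be the law of the sample under $(g_n,\theta^*)$, and let $P_\pm$ be the uniform mixture of its laws under $(g_n\pm\phi,\vartheta)$, $\vartheta\in\mathcal M$. We claim that
$$\|P_\pm-P_0\|_{\rm TV}\to0. \tag{A.16}$$

Replacing $g_n(\mathbf x^T\vartheta)$ by $g_n(\mathbf x^T\theta^*)$ in a component costs Kullback–Leibler divergence at most $Cn\kappa_n^2r_n^2\to0$. We make this replacement, and denote by $\mathcal L_\vartheta$ the likelihood ratio of the resulting component to $P_0$.

Under that component, $\log\mathcal L_\vartheta$ has mean $\{\|\varphi_0\|_2^2+o(1)\}\Lambda$ and variance $O(\Lambda)$. Fix $c_2\in(\|\varphi_0\|_2^2,1)$ and put
$$\tilde{\mathcal L}=|\mathcal M|^{-1}\sum_{\vartheta\in\mathcal M}\mathcal L_\vartheta1\{\mathcal L_\vartheta\le e^{c_2\Lambda}\}.$$
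Then $E_0\tilde{\mathcal L}\to1$. The diagonal terms of $E_0\tilde{\mathcal L}^2$ contribute at most $e^{c_2\Lambda}/|\mathcal M|\to0$.

For distinct $\vartheta,\vartheta'$ at distance $\delta$ and angle $\omega$, put $V=\sigma^{-2}\phi(\mathbf X^T\vartheta)\phi(\mathbf X^T\vartheta')$. Since $|V|\le C\psi^2\le1$,
$$E_0(\mathcal L_\vartheta\mathcal L_{\vartheta'})=(Ee^V)^n\le\exp(nEV+nEV^2). \tag{A.17}$$
The joint density of the two indices at $(s,s')$ is
$$\frac1{\sin\omega}\,p\Big(s,\frac{s'-s\cos\omega}{\sin\omega}\Big)\le\frac C\delta. \tag{A.18}$$
Therefore
$$nE|V|\le Cd\ell h/\delta,\qquad nEV^2\le Cd\ell\psi^2h/\delta .$$
As $\delta\ge\ell^3h$, the exponent in (A.17) is at most $Cd/\ell^2$. This tends to zero when $d\le\ell$, which includes the setting of Theorem 2.

Suppose that $d>\ell$, so that $r_n=1/\ell$. By (A.1), for a small constant $c_3$ the proportion of pairs with $\delta<c_3/\ell$ is at most $e^{-d}$. These pairs contribute at most $\exp(-d+Cd/\ell^2)\to0$.

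For the other pairs, consider $s,s'=t^*+O(h)$. The argument of $p$ in (A.18) is then $(t^*,0)+o(1)$. By (A2), the $k$th derivative of (A.18) in $s'$ is $O(\delta^{-k-1})$. The vanishing moments of $\varphi_0$, the inequality $k\ge2\beta$ and (A5) give
$$n|EV|\le Cd\ell(h/\delta)^{k+1}\le Cd^2\ell^{k+3}/n\to0,\qquad nEV^2\le Cd^2\ell^3/n\to0 .$$

In all cases $E_0\tilde{\mathcal L}^2\le1+o(1)$. Hence $\tilde{\mathcal L}\to1$ in $L_1(P_0)$. The discarded part of the likelihood ratio has expectation $o(1)$, so (A.16) follows.

An honest band, or an honest interval for $g(t^*)$, contains $g_n(t^*)\pm\phi(t^*)$ at $t^*$ with $P_\pm$-probability at least $1-\alpha$. By (A.16), it contains both values with $P_0$-probability at least $1-2\alpha-o(1)$. On that event its half-width is at least $\phi(t^*)>(1-\epsilon)w(n/d_*)$.

This completes Theorem 3(ii). Since $\alpha<1/2$ and $\epsilon$ is arbitrary, Theorems 1 and 2 and Corollary 1 follow in combination with Section A.4. Corollary 2 restates the condition $d_\nu=1$. ∎
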